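# Convex risk regions and a sharp contrast threshold in risk-averse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling algorithms for the Conditional Value-at-Risk (CVaR) retain two costs that grow with the confidence level $\beta$. Drawing from the risk region by rejection takes about $(1-\beta)^{-1}$ proposals, and the available Lipschitz bound for the gradient blows up as $\beta\to1$ or as the smoothing is removed. We ask whether these costs are intrinsic when the loss is the energy of an elliptic equation with $N$ nonnegative random modes. The answer depends on the contrast of the coefficient. Below contrast 2, the risk region is convex in logarithmic coordinates. The condition number of the CVaR is then bounded independently of $\beta$, $N$ and the smoothing, and the CVaR can be minimized at a cost polynomial in $N$ and $\log\frac1{1-\beta}$. The value 2 is sharp for the family of power laws. At any larger contrast there is such a law for which the curvature grows linearly in $N$ and minimization to a fixed tolerance is NP-hard. For uniform parameters, both failures occur from contrast 8.12 on.

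## 1. Introduction

The subject of this manuscript is the problem
$$\min_{z\in\mathcal C}\ \Big\{\widehat F(z):=\mathrm{CVaR}_\beta[f(z,\xi)]\Big\}.\tag{1}$$
Here $\mathcal C$ is a nonempty closed convex set in a Hilbert space $\mathcal Z$, the random vector $\xi\in[0,1]^N$ has density $\rho$, and each evaluation of $f$ requires solving a PDE. The gradient of $\widehat F$ is an average over the *risk region*, the event of probability $1-\beta$ on which $f(z,\cdot)$ is largest.

Pieraccini and Vanzan [1] solve (1) by a gradient method that samples from a certified neighborhood of this region, located with a reduced-order model (ROM). This saves most of the full-order solves, but two difficulties remain. First, the samples are generated by acceptance-rejection, so even a perfect ROM is evaluated about $(1-\beta)^{-1}$ times per sample. Second, the step size is governed by a Lipschitz constant for which the proof of [1, Lemma 2] gives a bound of order $((1-\beta)\varepsilon)^{-1}$, where $\varepsilon$ is a smoothing parameter. Yet the experiments in [1] succeed with $\varepsilon=10^{-4}$ and one step size for all $\beta$.

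This suggests a question: *when does the state equation itself make the risk region easy to sample and the CVaR smooth, uniformly in $\beta$?*

### 1.1. Contributions and related works

We study this question for the energy, or compliance, of a symmetric elliptic problem. The model coefficient is $\kappa_0+\sum_j\xi_j\psi_j$ with $\psi_j\ge0$ and $\sum_j\psi_j\le\theta\kappa_0$. We call $1+\theta$ the *contrast*. Let $\rho_p$, $p\ge1$, be the law of independent parameters with density $p\,\xi_j^{p-1}$, so that $\rho_1$ is uniform. Let $\Lambda$ be the largest curvature of the CVaR relative to that of the deterministic problem with coefficient $\kappa_0$ (see Section 2.2).

For $\rho=\rho_p$ we prove the following, with an explicit constant $\theta_p$.

| | $\theta<1$ | $\theta>\theta_p$ |
|---|---|---|
| Worst-case $\Lambda$ over all problems, $\beta$ and $\varepsilon$ | at most $\frac1{1-\theta}$ (Theorem 3) | of exact order $N$ (Theorems 4 and 9) |
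| Solving (1) to a fixed tolerance | polynomial in $N$ and $\log\frac1{1-\beta}$ (Theorem 6) | NP-hard (Theorem 10) |

We have $\theta_1<7.12$, and $\theta_p\to1$ as $p\to\infty$. Thus contrast 2 is the exact threshold for the family $\{\rho_p\}$. The constant $1/(1-\theta)$ is also optimal for this family (Proposition 8). For the uniform law alone, we locate the transition only between the contrasts 2 and 8.12. Our objective differs from the $L^2$ tracking objective tested in [1]. Remark 2 shows that general tracking objectives admit no curvature bound uniform in $\beta$, at any contrast.

Curvature bounds obtained from smoothing alone [1, 3] degenerate as $\varepsilon\to0$, and the convergence analysis in [4] takes the required regularity as a hypothesis. Certified risk regions go back to [5]. For general convex losses, methods that only see samples from $\rho$ must pay the factor $(1-\beta)^{-1}$ [6]. The samplers surveyed in [7] avoid it asymptotically, for a fixed problem with suitably self-similar tails. The recent method [8] couples smoothing with importance sampling on a finite scenario set. We know of no earlier curvature bound for random coefficients that is uniform in $\beta$, $\varepsilon$ and $N$, nor of a complexity bound for such problems that is polynomial in both $N$ and $\log\frac1{1-\beta}$.

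Several ingredients are classical. Effective resistance is concave in the individual resistances [9], and concave increasing functions of independent exponential variables have log-concave tails [10]. These facts underlie Proposition 2. We also use Prékopa's theorem [11] and polynomial-time log-concave sampling [12, 13, 14]. The condition $\theta>\theta_p$ says that a scale mixture of Gaussians is not log-concave, a mechanism known to produce phase coexistence in gradient fields [15].

Section 2 fixes the setting. Section 3 proves the positive results and Section 4 the negative ones.

## 2. Problem setting

### 2.1. Conditional Value-at-Risk

Write $q:=1-\beta$. For a bounded random variable $Y$, let $t_s[Y]:=\max\{t:\mathbb P(Y\ge t)\ge s\}$. Then [2]
$$\mathrm{CVaR}_\beta[Y]=\min_{t\in\mathbb R}\Big\{t+\tfrac1q\,\mathbb E(Y-t)^+\Big\}=\frac1q\int_0^q t_s[Y]\,ds.\tag{2}$$
Moreover,
$$\mathrm{CVaR}_\beta[Y]\ge\mathbb E[Y\mid G]\qquad\text{whenever }\mathbb P(G)=q,\tag{3}$$
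with equality if $G$ is a superlevel set of $Y$.

The piecewise quartic smoothing of [1, 3] is $g_\varepsilon(s)=\mathbb E(s+\varepsilon\zeta)^+$, where $\zeta$ is independent of $\xi$ and has the log-concave density $6(\frac14-\zeta^2)$ on $[-\frac12,\frac12]$. The reduced functional of [1] is therefore
$$\widehat F^\varepsilon(z):=\min_t\Big\{\widetilde F^\varepsilon(z,t):=t+\tfrac1q\,\mathbb E\,g_\varepsilon(f(z,\xi)-t)\Big\}=\mathrm{CVaR}_\beta[f(z,\xi)+\varepsilon\zeta].$$
We allow $\varepsilon=0$, and note that $|\widehat F^\varepsilon-\widehat F|\le\varepsilon/2$.

### 2.2. The state equation

Let $a_0,\dots,a_N$ be bounded symmetric bilinear forms on a Hilbert space $V$, with associated operators $A_j:V\to V'$.

**Assumption 1.** The form $a_0$ is coercive, the forms $a_1,\dots,a_N$ are nonnegative, and $\sum_{j\ge1}a_j(v,v)\le\theta\,a_0(v,v)$ for all $v\in V$.

This assumption is in force throughout. It covers diffusion, linear elasticity and their Galerkin discretizations, and it does not restrict the spatial variation of $\kappa_0$. We write $\|v\|_0^2=a_0(v,v)$ and denote the dual norm by $\|\cdot\|_*$.

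Given $l\in V'$, a bounded operator $B:\mathcal Z\to V'$ and $\nu\ge0$, the state $y=y(z,\xi)$ and the loss are
$$A(\xi)y:=\Big(A_0+\sum_{j=1}^N\xi_jA_j\Big)y=l+Bz,\qquad f(z,\xi):=\tfrac12\langle A(\xi)y,y\rangle+\tfrac\nu2\|z\|^2.$$
We have $\nabla_zf=B^*y+\nu z$ and $\partial_{\xi_j}f=-\frac12a_j(y,y)\le0$.

Set $H:=B^*A_0^{-1}B$, so that $(h,Hh)=\|Bh\|_*^2$. The *curvature factor* $\Lambda$ is the least nonnegative number such that
$$z\mapsto\widehat F^\varepsilon(z)-\tfrac\nu2\|z\|^2-\tfrac\Lambda2(z,Hz)\quad\text{is concave on }\mathcal Z.$$
It does not depend on $\nu$. If $\Lambda$ is replaced by $1/(1+\theta)$, this function is convex, because $A(\xi)\preceq(1+\theta)A_0$ and the CVaR is convex and monotone. Hence, when $\Lambda<\infty$, the functional $\widehat F^\varepsilon$ is differentiable with a $(\nu+\Lambda\|H\|)$-Lipschitz gradient [16, Theorem 18.15].

**Assumption 2.** The vector $X:=(-\log\xi_1,\dots,-\log\xi_N)$ has a log-concave density on $[0,\infty)^N$.

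Under $\rho_p$, the $X_j$ are independent exponential variables of rate $p$. Assumption 2 also holds for correlated lognormal vectors conditioned to lie in the cube.

## 3. Risk-averse optimization on a convex risk region

### 3.1. Logarithmic coordinates

The loss is convex in $\xi$, so in the original coordinates it is the complement of the risk region that is convex. At low contrast, the substitution $\xi_j=e^{-x_j}$ reverses the curvature.

**Lemma 1.** *If $\theta\le1$, then $x\mapsto f(z,e^{-x})$ is concave on $[0,\infty)^N$. If $\theta<1$, then*
$$(z,x)\mapsto f(z,e^{-x})-\frac\nu2\|z\|^2-\frac{(z,Hz)}{2(1-\theta)}$$
*is jointly concave.*

*Proof.* Take $\nu=0$, and let dots denote derivatives along a line with direction $(h,v)$. Then
$$\dot A=-\sum_jv_j\xi_jA_j,\qquad\ddot A=\sum_jv_j^2\xi_jA_j,\qquad A\dot y=Bh-\dot Ay.$$
Differentiating $\dot f=\langle Bh,y\rangle-\frac12\langle\dot Ay,y\rangle$ gives
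$$\ddot f=\langle A\dot y,\dot y\rangle-\tfrac12\langle\ddot Ay,y\rangle=2\langle Bh-\dot Ay,\dot y\rangle-\langle A\dot y,\dot y\rangle-\tfrac12\langle\ddot Ay,y\rangle.$$
Completing the square in each mode, we obtain
$$\ddot f=2\langle Bh,\dot y\rangle-\|\dot y\|_0^2+\sum_j\xi_ja_j(\dot y,\dot y)-\frac12\sum_j\xi_j\,a_j(v_jy-2\dot y,\,v_jy-2\dot y).$$
Therefore $\ddot f\le2\langle Bh,\dot y\rangle-(1-\theta)\|\dot y\|_0^2$. The right side is nonpositive if $h=0$ and $\theta\le1$. It is at most $\|Bh\|_*^2/(1-\theta)$ if $\theta<1$. ∎

A certified ROM can be chosen to keep this structure. Let $\theta\le1$, so that $\tilde a:=a_0-\sum_{j\ge1}a_j$ is nonnegative. Fix $z$ and finitely many snapshots $y^i=y(z,\xi^i)$. For real weights $c_i$ with sum one, put
$$w_0=\sum_ic_iy^i,\qquad w_j=\sum_ic_i(1+\xi^i_j)\,y^i\quad(j\ge1).$$
Define the complementary-energy model
$$f^+(z,\xi):=\frac\nu2\|z\|^2+\frac12\min_c\Big\{\tilde a(w_0,w_0)+\sum_{j\ge1}\frac{a_j(w_j,w_j)}{1+\xi_j}\Big\}.\tag{4}$$
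Any Galerkin ROM gives a lower bound $f^-\le f$. For this pair of bounds, the certified region of [1, Section 3.2] is $\{f^+\ge\mathrm{VaR}_\beta[f^-]-\varepsilon/2\}$.

Call $K\subset[0,\infty)^N$ *increasing* if $K+[0,\infty)^N\subset K$.

**Proposition 2.** *Let $\theta\le1$. Then $f\le f^+$, with equality at the snapshots. In the coordinates $x=-\log\xi$, all superlevel sets of $f(z,\cdot)$ and $f^+(z,\cdot)$ are closed, convex and increasing.*

*Proof.* Put $b=l+Bz$ and $y=y(z,\xi)$. The snapshot equations give
$$\langle b,y\rangle=\tilde a(w_0,y)+\sum_ja_j(w_j,y),$$
while the state equation gives $\langle b,y\rangle=\tilde a(y,y)+\sum_j(1+\xi_j)a_j(y,y)$. By Cauchy–Schwarz, $\langle b,y\rangle$ is at most the expression in braces in (4). Equality holds at $\xi=\xi^i$ when all the weight is on $y^i$.

The function $1/(1+e^{-x})$ is continuous, concave and increasing for $x\ge0$. As a minimum of nonnegative combinations of such functions, $f^+(z,e^{-x})$ is upper semicontinuous, concave and nondecreasing in each $x_j$. For $f$, use Lemma 1 and $\partial_{\xi_j}f\le0$. ∎

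Under Assumption 2, both the ideal and the certified biasing densities are thus log-concave in $x$.

### 3.2. Curvature of the reduced functional

**Theorem 3.** *Let $\theta<1$ and let Assumption 2 hold. For all $N$, $\beta\in(0,1)$ and $\varepsilon\ge0$,*
$$\Lambda\le\frac1{1-\theta}.$$

*Proof.* Let $\Psi(z,x,\zeta)$ be the jointly concave function of Lemma 1 plus $\varepsilon\zeta$. The vector $Y=(X,\zeta)$ has a log-concave density. By Prékopa's theorem [11], for convex sets $K_0,K_1$ and $\lambda\in(0,1)$,
$$\mathbb P\big(Y\in(1-\lambda)K_0+\lambda K_1\big)\ge\mathbb P(Y\in K_0)^{1-\lambda}\,\mathbb P(Y\in K_1)^\lambda.$$

Fix $s\in(0,1)$ and $z_0,z_1\in\mathcal Z$. Put $\tau_i=t_s[\Psi(z_i,Y)]$ and $K_i=\{\Psi(z_i,\cdot)\ge\tau_i\}$. Both sets are convex and have probability at least $s$, so $(1-\lambda)K_0+\lambda K_1$ has probability at least $s$. On this set, joint concavity gives
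$$\Psi((1-\lambda)z_0+\lambda z_1,\cdot)\ge(1-\lambda)\tau_0+\lambda\tau_1.$$
Hence $z\mapsto t_s[\Psi(z,Y)]$ is concave. By (2), so is $z\mapsto\mathrm{CVaR}_\beta[\Psi(z,Y)]$, which is the claim. ∎

In particular, for $\nu>0$ the condition number of $\widehat F^\varepsilon$ in the inner product induced by $\nu I+H$ is at most $(1+\theta)/(1-\theta)$. No smoothing is needed.

At larger contrast, a dilation argument still removes the dependence on $\beta$ and $\varepsilon$. Fix $z$ and set
$$y_0=y(z,0),\qquad D(\xi)=f(z,0)-f(z,\xi),\qquad E=A(\xi)-A_0.$$
From $A_0(y_0-y)=Ey$ we obtain
$$2D=\|y_0-y\|_0^2+\langle Ey,y\rangle,\qquad\|y_0-y\|_0^2\le\theta\langle Ey,y\rangle,\qquad\langle Ey,y\rangle=2\,\xi\cdot\nabla D.\tag{5}$$
The middle inequality follows by applying Cauchy–Schwarz to $\|y_0-y\|_0^2=\langle Ey,y_0-y\rangle$ and using $E\preceq\theta A_0$.

**Theorem 4.** *Let $\rho=\rho_p$. For all $\theta\ge0$, $\beta\in(0,1)$ and $\varepsilon\ge0$, we have $\Lambda\le1+2pN\theta$.*

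*Proof.* Take $\nu=0$. Concavity passes to the limit $\varepsilon\to0$, so we may assume $\varepsilon>0$. Fix $z$ and $h$, and let $t$ minimize $\widetilde F^\varepsilon(z,\cdot)$. Then $\chi(\xi):=g_\varepsilon'(f(z,\xi)-t)$ satisfies $\chi\ge0$ and $\mathbb E\chi=q$.

The $C^2$ function
$$\varphi(s):=\widetilde F^\varepsilon\big(z+sh,\ t+s\langle Bh,y_0\rangle\big)$$
majorizes $\widehat F^\varepsilon(z+sh)$, with equality at $s=0$. By (5),
$$\varphi''(0)=\frac1q\,\mathbb E\Big[\chi\,\langle Bh,A(\xi)^{-1}Bh\rangle+g_\varepsilon''(f-t)\,\langle Bh,y-y_0\rangle^2\Big]\le(h,Hh)\Big(1-\frac{2\theta}q\,\mathbb E[\xi\cdot\nabla\chi]\Big).$$
Integration by parts in one coordinate gives
$$-\int_0^1\xi_j\,\partial_j\chi\;p\,\xi_j^{p-1}\,d\xi_j=-p\,\chi|_{\xi_j=1}+p\int_0^1\chi\;p\,\xi_j^{p-1}\,d\xi_j.$$
Thus $-\mathbb E[\xi\cdot\nabla\chi]\le pNq$, and $\varphi''(0)\le(1+2pN\theta)(h,Hh)$.

Along any line, the continuous function $\widehat F^\varepsilon(z)-\frac12(1+2pN\theta)(z,Hz)$ therefore has a nonpositive upper second symmetric derivative at every point. Such a function is concave. ∎

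### 3.3. The algorithm

We use the following result [12, 13]; sharper operation counts are given in [14]. Suppose that a convex body in $\mathbb R^N$ is given by a membership test, contains a known unit ball, and has diameter at most $R_0$. For $u\in\mathbb R^N$ and $\eta\in(0,1)$, one can

- sample from the density proportional to $e^{-u\cdot x}$ on the body, within total variation $\eta$;
- compute the integral of $e^{-u\cdot x}$ over the body within a factor $e^{\pm\eta}$, with probability at least $1-\eta$.

The number of membership tests and arithmetic operations is polynomial in $N$, $R_0$, $|u|$ and $1/\eta$.

**Lemma 5.** *Let $\rho=\rho_p$, and let $K$ be closed, convex and increasing, with $\mathbb P(X\in K)\ge\omega$. One can sample $X$ conditioned on $K$, and estimate $\mathbb P(X\in K)$, to the accuracies above at a cost polynomial in $N$, $p$, $\log(1/\omega)$ and $1/\eta$.*

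*Proof.* Put $T=\log(4N/(\omega\eta))$, so that $\mathbb P(\max_jX_j>T)\le\omega\eta/4$. Then $K$ meets $[0,T]^N$ and, being increasing, contains $[T,T+2]^N$. The body $K\cap[0,T+2]^N$ thus contains a known unit ball and has diameter at most $\sqrt N(T+2)$. It carries all but a fraction $\eta/4$ of the mass of $K$. Apply the quoted result with accuracy $\eta/2$. ∎

Now let $\theta\le1$, $\rho=\rho_p$ and $\nu>0$. Put
$$L:=\nu+\|H\|\min\{(1-\theta)^{-1},\,1+2pN\theta\}.$$
At the current iterate, write $w(d):=\mathbb P(D\le d)$. By Proposition 2, Lemma 5 applies to the sets $\{D\le d\}$.

**Algorithm 1 (gradient descent with log-concave sampling).** Given $z_0\in\mathcal C$ and $\eta\in(0,1)$, repeat for $k=0,1,\dots$:

1. Compute $d_1=D(1,\dots,1)$ at $z_k$. If $d_1=0$, set $\hat g_k=\nabla_zf(z_k,0)$ and go to Step 4.
2. Bisect in $\log d$ on $[\log(qd_1/N),\log d_1]$ until the interval has length at most $\eta/(2pN)$. In each of the $J$ steps this takes, estimate $w$ at the midpoint by Lemma 5 with accuracy $\eta/J$. Keep the lower half if the estimate is at least $q$, and the upper half otherwise. Let $\log d$ be the final upper endpoint.
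3. Draw $\lceil\eta^{-2}\rceil$ independent samples from $\{D\le d\}$ by Lemma 5 with accuracy $\eta$. Let $\hat g_k$ be the average of $\nabla_zf(z_k,\cdot)$ over them.
4. Let $z_{k+1}$ be the projection of $z_k-\hat g_k/L$ onto $\mathcal C$.

### 3.4. Convergence analysis

**Theorem 6.** *Let $\theta\le1$, $\rho=\rho_p$, $\nu>0$ and $\sigma:=\|H\|^{1/2}\sup_{z\in\mathcal C}\|l+Bz\|_*<\infty$. Let $z^\star$ solve (1). Then*
$$\mathbb E\|z_k-z^\star\|\le(1-\nu/L)^k\|z_0-z^\star\|+9\sigma\eta/\nu.$$
*Each iteration takes a number of state solves and other operations that is polynomial in $N$, $p$, $\log\frac1{1-\beta}$ and $1/\eta$.*

*Proof.* Condition on $z_k$. If $d_1=0$, then $D\equiv0$ by monotonicity, and $y\equiv y_0$ by (5). In this case $\hat g_k$ is the exact gradient.

Suppose $d_1>0$. By (5), $D/2\le\xi\cdot\nabla D\le D$. Integrating along rays gives
$$sD(\xi)\le D(s\xi)\le\sqrt s\,D(\xi),\qquad0<s\le1.$$
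Dilation by $s$ multiplies $\rho_p$-measure by $s^{pN}$, so the upper bound yields
$$w(\tau d)\ge\tau^{2pN}w(d),\qquad0<\tau\le1.\tag{6}$$
The lower bound and monotonicity give $D(\xi)\ge d_1\min_j\xi_j$. Hence $w(qd_1/N)\le q<1=w(d_1)$. By (6), $w\ge(q/N)^{2pN}$ on the whole search interval. Lemma 5 now gives the cost bound.

By (6), $w$ is also continuous, so some set $G=\{D\le d^*\}$ has probability exactly $q$. By (3) and the differentiability of $\widehat F$, we have $\nabla\widehat F(z_k)=\mathbb E[\nabla_zf\mid G]$.

With probability at least $1-\eta$, all estimates in Step 2 are accurate. Then $w\le qe^\eta$ at the lower endpoint and $w\ge qe^{-\eta}$ at the upper endpoint, so (6) gives $|\log(w(d)/q)|\le2\eta$. The sets $G$ and $\{D\le d\}$ are nested. Each sample in Step 3 is therefore within total variation $3\eta$ of $\rho$ conditioned on $G$.

By (5), $\|y-y_0\|_0^2\le2D\le\|l+Bz_k\|_*^2$. Thus $\nabla_zf(z_k,\cdot)$ takes its values in a ball of radius $\sigma$. Adding the bias, the sampling error and the contribution of the failure event, we get
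$$\mathbb E\|\hat g_k-\nabla\widehat F(z_k)\|\le6\sigma\eta+\sigma\eta+2\sigma\eta.$$
Since $\widehat F$ is $\nu$-strongly convex with an $L$-Lipschitz gradient, the exact projected gradient map is a $(1-\nu/L)$-contraction with fixed point $z^\star$. Each step adds an expected error of at most $9\sigma\eta/L$. Summing the geometric series proves the claim. ∎

**Remark 1.** Algorithm 1 tests membership with the full model. By Proposition 2, Lemma 5 also applies to the certified region of $f^+$, with $\omega=q$. It can thus replace both the rejection loop and the weight estimate in [1, Algorithm 2], to accuracy $\eta$, using only ROM evaluations.

## 4. Sharpness of the threshold

In this section $\varepsilon=0$.

### 4.1. Extreme confidence levels

**Lemma 7.** *Let $X_1,\dots,X_n$ be independent exponential variables of rate $m\ge1$. Let $\phi:[0,\infty)^n\to[0,1]$ be continuous and nondecreasing in each variable. For $\iota>0$, put*
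$$M(\iota)=\max\Big\{\phi(x):\sum_ix_i\le n\iota\Big\},\qquad q=e^{-mn\iota}.$$
*If $\eta\in(0,1)$ and $me^{\iota+\eta-m\eta}\le\eta$, then*
$$\mathbb P\big(\phi(X)\ge M(\iota)\big)\ge q,\qquad\mathbb P\Big(\sum_iX_i>n(\iota+\eta)\Big)\le\eta q.\tag{7}$$
*Consequently, $M(\iota)\le\mathrm{CVaR}_\beta[\phi(X)]\le M(\iota+\eta)+\eta$.*

*Proof.* The orthant above a maximizer $x$ has probability $e^{-m\sum_ix_i}\ge q$, which gives the first bound. Since $\mathbb Ee^{(m-1)X_i}=m$, Markov's inequality bounds the second probability by $q\,(me^{\iota+\eta-m\eta})^n$. The last assertion follows from (2). ∎

The condition on $m$ holds for all large $m$ and does not involve $n$.

Our curvature examples are a rod with two layers and a Neumann control. Let $V=\{v\in H^1(0,2):v(0)=0\}$ and
$$a_0(v,v)=\int_0^2|v'|^2,\qquad\langle l+Bz,v\rangle=2v(1)+(z-1)v(2).$$
On the layer $(i-1,i)$ the conductivity is $1+\theta\bar\xi_i$, where $\bar\xi_i$ is the mean of $m$ parameters belonging to that layer. Thus $N=2m$ and $H=2$. The fluxes in the two layers are $z+1$ and $z-1$. For $\nu=0$ this gives
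$$f=\tfrac12\big[(1+z)^2r_1+(1-z)^2r_2\big],\qquad r_i=(1+\theta\bar\xi_i)^{-1}.$$
Since $\widehat F$ is even, the definition of $\Lambda$ implies
$$\widehat F(z)-\widehat F(0)\le\Lambda z^2.\tag{8}$$

**Proposition 8.** *For $0<\theta<1$, the supremum of $\Lambda$ over $p$ and $\beta$, for the rod with $N=2$, equals $1/(1-\theta)$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, write $r_i=r(X_i)$ with $r(x)=1/(1+\theta e^{-x})$. Fix $\iota>0$, take $q=e^{-2p\iota}$, and let $p\to\infty$. Lemma 7, applied with rate $p$ to $f/(1+z^2)$, shows that
$$\widehat F(z)\to\max_{|d|\le\iota}\tfrac12\big[(1+z)^2r(\iota+d)+(1-z)^2r(\iota-d)\big].$$
At $z=0$ the limit is $r(\iota)$, because $r$ is concave.

With $s=\theta e^{-\iota}$, we have $r'(\iota)=s/(1+s)^2$ and $r''(\iota)=-s(1-s)/(1+s)^3$. For small $z$, the choice $d=2zr'(\iota)/|r''(\iota)|$ shows that the limit is at least
$$r(\iota)+z^2\Big(r(\iota)+\frac{2r'(\iota)^2}{|r''(\iota)|}\Big)+O(z^4)=r(\iota)+\frac{z^2}{1-s}+O(z^4).$$
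Now use (8), and let first $z\to0$ and then $\iota\to0$. ∎

### 4.2. Curvature above the threshold

Let $u_s$ and $v_s$ be the mean and variance of the density proportional to $u^{p-1}e^{-su}$ on $[0,1]$. Define
$$\frac1{\theta_p}:=\sup_{s>0}\,(2sv_s-u_s).\tag{9}$$
The supremum is positive, since $2sv_s-u_s\sim p/s$ as $s\to\infty$. For $p=1$,
$$2sv_s-u_s=\frac1s+\frac1{e^s-1}-\frac{2se^s}{(e^s-1)^2}.$$
This exceeds $0.1405$ at $s=5.5$, so $\theta_1<7.12$.

For large $p$, take $s=p/u$ with $u<1$ fixed. The tilted law is then a Gamma law with mean $u$ and variance $u^2/p$, with an exponentially small tail removed. Hence $2sv_s-u_s\to u$, and $\limsup_p\theta_p\le1$. Theorem 3 and Theorem 9 below force $\theta_p\ge1$. Therefore $\theta_p\to1$.

To interpret (9), let $I(u)=\sup_{s\ge0}\{-su-\log\mathbb Ee^{-s\xi_1}\}$. This is a decreasing bijection from $(0,\mathbb E\xi_1]$ onto $[0,\infty)$, with $I'(u_s)=-s$ and $I''(u_s)=1/v_s$. Put
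$$R(x):=\frac1{1+\theta I^{-1}(x)}.$$
The function $R$ is continuous, bounded and strictly increasing. At $r=1/(1+\theta u_s)$, its inverse satisfies
$$(R^{-1})'(r)=\frac s{\theta r^2},\qquad(R^{-1})''(r)=\frac{1-\theta(2sv_s-u_s)}{\theta^2r^3v_s}.$$
Thus $R'(0+)=\infty$. Moreover, **if $\theta>\theta_p$, then $R''(x_0)>0$ for some $x_0>0$.**

Let $\Phi_m$ be the distribution function of a mean $\bar\xi_i$ of $m$ parameters. From now on, put $X_i:=-\frac1m\log\Phi_m(\bar\xi_i)$, which is exponential of rate $m$. Then
$$r_i=(1+\theta\bar\xi_i)^{-1}=R_m(X_i),\qquad R_m(x):=\big(1+\theta\,\Phi_m^{-1}(e^{-mx})\big)^{-1}.$$
Chernoff's bound $\Phi_m\le e^{-mI}$ and Cramér's theorem $-\frac1m\log\Phi_m\to I$ give
$$R_m\le R\ \text{ on }[0,\infty),\qquad R_m\to R\ \text{ on }(0,\infty).\tag{10}$$
The convergence is locally uniform, since each $R_m$ is monotone and $R$ is continuous.

**Theorem 9.** *Let $\rho=\rho_p$ and $\theta>\theta_p$. There is $c=c(p,\theta)>0$ such that, for every large even $N$, the rod satisfies $\Lambda\ge cN$ for some $\beta$.*

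*Proof.* Since $R''(x_0)>0$, there are numbers $d,\gamma>0$ and a compact interval $\mathcal I\subset(d,\infty)$ of positive length such that
$$R(\iota+d)+R(\iota-d)\ge2R(\iota)+5\gamma\qquad(\iota\in\mathcal I).$$
Choose $\eta\le\frac12$ with $R(\iota+\eta)\le R(\iota)+\gamma$ on $\mathcal I$, and let $m$ be large.

For $q=e^{-2m\iota}$ with $\iota\in\mathcal I$, let $G=\{r_1+r_2\ge t_q[r_1+r_2]\}$. This is the risk region at $z=0$. It has probability $q$, since $r_1+r_2$ has a density. By the first bound in (7) and by (10),
$$r_1+r_2\ge2R(\iota)+4\gamma\quad\text{on }G.$$
By the second bound, $\min_iX_i\le\iota+\eta$ on at least half of $G$, and there $\min_ir_i\le R(\iota)+\gamma$. Hence
$$\mathbb E\big[\,|r_1-r_2|\;\big|\;G\big]\ge\gamma.$$

Write $\widehat F_q$ to display the level. By symmetry, $G\cap\{r_1>r_2\}$ has probability $q/2$. Apply (3) to this event, using $f(z,\cdot)\ge f(0,\cdot)+z(r_1-r_2)$. This gives
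$$\widehat F_{q/2}(z)\ge\widehat F_q(0)+\gamma z\qquad(z>0).$$

The admissible levels $q$ include at least $c_1m$ consecutive powers of $\frac12$, where $c_1>0$ depends only on $\mathcal I$. Since $0\le\widehat F_q(0)\le1$, one of them satisfies $\widehat F_{q/2}(0)-\widehat F_q(0)\le1/(c_1m)$. At the level $q/2$, inequality (8) then reads
$$\Lambda z^2\ge\gamma z-\frac1{c_1m}\qquad\text{for all }z>0.$$
The choice $z=2/(\gamma c_1m)$ gives $\Lambda\ge\gamma^2c_1m/4$. ∎

### 4.3. Computational hardness

In the rod, extreme losses arise in two distinct ways, according to which layer is the poorer conductor. Coupling many such choices encodes a cut problem.

For a cubic graph on $n$ vertices, let $nU$ be the least number of edges left uncut by a bipartition, so that $0\le U\le\frac32$. There is an absolute constant $\gamma_0>0$ such that computing $U$ within additive error $\gamma_0$ is NP-hard [17, 18].

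**Theorem 10.** *Let $\rho=\rho_p$ and $\theta>\theta_p$. There is $\mathrm{Tol}=\mathrm{Tol}(p,\theta)>0$ for which it is NP-hard to find $z$ with $|z-z^\star|\le\mathrm{Tol}$. This holds for rational instances with*
$$V=\mathbb R^n,\quad\mathcal Z=\mathbb R,\quad\nu=1,\quad\|H\|\le1,\quad\sigma\le1,\quad N=O(n),\quad\log\tfrac1{1-\beta}=O(n).$$

*Proof.* Decreasing $\theta$ slightly, we may assume that it is rational.

*Step 1: a line touching $R$ twice.* For $\lambda>0$, the maximizers of $R(x)-\lambda x$ form a nonempty compact set. This set excludes $0$ because $R'(0+)=\infty$, and it excludes $x_0$ because $R''(x_0)>0$.

The values of $\lambda$ with a maximizer in $[0,x_0]$ form a closed subset of $(0,\infty)$ that contains all large $\lambda$. Those with a maximizer in $[x_0,\infty)$ form a closed subset that contains all small $\lambda$. By connectedness, some $\lambda$ lies in both. For this $\lambda$, let $x_-<x_0<x_+$ be the maximizers nearest to $x_0$ on each side. Put
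$$\iota=\frac{x_-+x_+}2,\qquad\bar r=\frac{R(x_-)+R(x_+)}2,\qquad\Delta=\frac{R(x_+)-R(x_-)}2.$$
Then $W(x):=\bar r+\lambda(x-\iota)-R(x)$ is nonnegative on $[0,\infty)$ and positive on $(x_-,x_+)$.

*Step 2: constants.* Let $\gamma=\gamma_0\Delta^2/2$. Choose $\Delta'\in(0,\Delta)$ with $6(\Delta^2-\Delta'^2)\le\gamma$, and let $W_0>0$ be the minimum of $W$ on $\{x:|R(x)-\bar r|\le\Delta'\}$. Next choose a rational $\tau>0$ and a number $\eta>0$ with
$$24\tau\le\min\{1,W_0\},\qquad36\tau\le\gamma,\qquad(2\lambda+1)\eta\le\gamma\tau.$$
Finally, take $m\ge1/\eta$ so large that $R_m(x_\pm)\ge(1-\eta)R(x_\pm)$ and Lemma 7 applies to every $\iota'\in[\iota,\iota+\eta]$. All these constants depend only on $p$ and $\theta$.

*Step 3: the instance.* Replace the graph by two disjoint copies of itself. This preserves $U$ and ensures that some optimal bipartition has equal parts. Let $n$ be the new number of vertices, and define a matrix $S$ by
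$$v^{\mathsf T}Sv=\sum_{\text{edges }\{i,j\}}(v_i+v_j)^2.$$
Then $S\mathbf 1=6\cdot\mathbf 1$ and $0\preceq S\preceq6\,\mathrm{Id}$.

Take $A_0=n(\mathrm{Id}+\tau S)$. Give each vertex $i$ its own $m$ parameters, each with the quadratic form $\frac{n\theta}mv_i^2$. Assumption 1 holds. Set
$$l+Bz=(1+z)\mathbf 1,\qquad\mathcal C=[-\tfrac12,0],\qquad q=2^{-n\lceil m\iota/\log2\rceil}.$$
Then $q=e^{-mn\iota'}$ with $\iota'\in[\iota,\iota+\eta]$. With $P=\mathrm{diag}(r_i)$, the loss is
$$f=\tfrac12(1+z)^2\phi(r)+\tfrac12z^2,\qquad\phi(r):=\tfrac1n\mathbf 1^{\mathsf T}(P^{-1}+\tau S)^{-1}\mathbf 1\in[0,1].$$
Writing $\Gamma=\mathrm{CVaR}_\beta[\phi]$, we find $z^\star=-\Gamma/(1+\Gamma)$. An approximation of $z^\star$ within $\mathrm{Tol}$ therefore gives $\Gamma$ within $4\,\mathrm{Tol}$.

*Step 4: expansion of the loss.* The function $\phi$ is nondecreasing in each $r_i$, and $\phi((1-\eta)r)\ge(1-\eta)\phi(r)$. Put $\delta_i=r_i-\bar r$ and $\phi_0=\bar r-6\tau\bar r^2$. The identity
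$$(P^{-1}+\tau S)^{-1}=P-\tau PSP+\tau^2PS(P^{-1}+\tau S)^{-1}SP$$
gives
$$\phi(r)=\phi_0+(1-12\tau\bar r)\,\frac1n\sum_i\delta_i-\frac\tau n\,\delta^{\mathsf T}S\delta+e,\qquad0\le e\le36\tau^2.\tag{11}$$

*Step 5: lower bound on $\Gamma$.* Set $x_i=x_\pm$ according to an optimal bipartition with equal parts. Then $\sum_ix_i=n\iota$. For $r_i=R(x_i)$, we have $\sum_i\delta_i=0$ and $\delta^{\mathsf T}S\delta=4\Delta^2nU$. Replacing $R$ by $R_m$ lowers $\phi$ by at most $\eta$. Lemma 7 and (11) yield
$$\Gamma\ge\phi_0-4\tau\Delta^2U-\eta.$$

*Step 6: upper bound on $\Gamma$.* Consider any $x\ge0$ with $\sum_ix_i\le n(\iota+2\eta)$. By (10), it suffices to bound $\phi$ at $r_i=R(x_i)$. Let $n_0$ be the number of vertices with $|\delta_i|\le\Delta'$. Since $\delta_i=\lambda(x_i-\iota)-W(x_i)$,
$$\sum_i\delta_i\le2\lambda\eta n-W_0n_0.$$
The bipartition by the sign of $\delta_i$ leaves at least $nU$ edges uncut. At most $3n_0$ of them meet one of those $n_0$ vertices, so
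$$\delta^{\mathsf T}S\delta\ge4\Delta'^2(nU-3n_0).$$
Insert both estimates into (11). Since $\frac12\le1-12\tau\bar r\le1$ and $12\tau\Delta'^2\le W_0/2$, the terms containing $n_0$ have a nonpositive sum. Lemma 7 gives
$$\Gamma\le\phi_0-4\tau\Delta'^2U+2\lambda\eta+36\tau^2+\eta.$$

*Step 7: conclusion.* By the choices in Step 2, the two bounds imply
$$|\Gamma-\phi_0+4\tau\Delta^2U|\le3\gamma\tau.$$
With $\mathrm{Tol}=\gamma\tau/4$, an approximate minimizer determines $U$ within $\gamma/\Delta^2=\gamma_0/2$. The remaining slack allows $\phi_0$ and $\Delta$ to be replaced by fixed rational approximations. ∎

Hence, unless $\mathrm{NP}\subset\mathrm{BPP}$, no randomized polynomial-time counterpart of Algorithm 1 exists for $\theta>\theta_p$.

**Remark 2.** The two structural hypotheses cannot simply be dropped, however small the contrast. As $\beta\to1$, $\widehat F$ converges pointwise to $\max_\xi f(\cdot,\xi)$, so a kink in this maximum rules out any curvature bound uniform in $\beta$.

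- With a sign-changing mode, give the two layers of the rod the conductivities $1\pm\theta(\xi_1-\frac12)$. The maximal energy has a kink at $z=0$.
- With a tracking objective, let only the first layer be random and take $f=\frac12y(2)^2=\frac12((1+z)r_1+z-1)^2$. The maximum has a kink where the two extreme values of $y(2)$ are opposite.

## 5. Conclusions

For elliptic energies with nonnegative modes and contrast below 2, the state equation removes both costs described in the introduction. The CVaR is smooth with a constant that depends only on the contrast, and its risk region can be sampled at a cost polylogarithmic in $(1-\beta)^{-1}$. Beyond that contrast, for suitable power laws, the curvature grows with the number of parameters and the problem becomes NP-hard.

For the uniform law, the range $1<\theta\le\theta_1$ remains open. The complexity bound of Theorem 6 is theoretical: we have not optimized the polynomial or tested the sampler numerically. Finding the confidence level at which it overtakes acceptance-rejection in practice is a natural next step.
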